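# Causal Identification from Partially Overlapping Datasets: Polynomial Time for Three, Undecidable for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

When each available study records only some variables of a known causal graph, the studies may jointly determine a causal effect that none determines alone. Existing procedures for this setting are sound, but their failure does not show that the effect is unidentifiable. In this paper, we determine how hard identification is for every number of datasets. For up to three datasets, observational or experimental and with arbitrary latent variables, an effect is identifiable if and only if an explicit linear system has an integer solution. This criterion can be checked in polynomial time, and it certifies effects that do-calculus cannot derive. For four datasets, identifiability is undecidable. This holds even when all four are observational, every variable is recorded in at least one of them, and the target is the Average Treatment Effect (ATE) of a binary treatment on a binary outcome.

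## 1 Introduction

Before a causal effect can be estimated, it must be *identifiable*: the distributions behind the data must determine it. The classical theory settles this question when every study records the same variables. Real studies seldom do. A registry may record treatments and outcomes, a biobank may record genotypes and outcomes, and a small trial may record how a biomarker responds to treatment, with no way to link patients across the three. We call such datasets *partially overlapping*.

Sound identification procedures exist for this setting, but finding a complete one has remained an open problem (Lee and Bareinboim, 2020; Tikka et al., 2021; Tabell et al., 2026). Since analysts usually combine only a few studies, two questions arise. The first is: *can identifiability from a small number of datasets be decided efficiently?* The second is: *how many datasets does it take for the problem to become intractable?*

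We answer both for arbitrary acyclic graphs with categorical variables. Each dataset determines the joint contribution of certain groups of causal mechanisms, which we call *usable blocks*. With at most three datasets, an effect is identifiable exactly when the set of mechanisms it depends on is an integer combination of usable blocks. The coefficients may be negative, although no invertibility is assumed.

We then show that three is the exact limit. A fourth dataset lets blocks test linear equations, which is enough to simulate a Turing machine. Hence no algorithm, and no effective extension of do-calculus, is complete for four datasets.

## 2 Related Work

For one observational distribution, the algorithm built on the factorization of Tian and Pearl (2002) is complete, and so is the do-calculus of Pearl (1995) (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). Completeness extends to collections of experiments that each record every non-latent variable (Lee et al., 2019; Kivva et al., 2022), and to certain restricted marginals (Lee and Shpitser, 2020).

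The closest work is that of Lee and Bareinboim (2020), who allow arbitrary recorded sets. They assemble the effect from factors obtained from different datasets, which yields a sufficient criterion. Our blocks follow the same idea. Tikka et al. (2021) search over do-calculus derivations and list the completeness of this search as unknown. Tabell et al. (2026) give graph reductions that preserve identifiability. Recently, Kivva et al. (2026) showed that do-calculus is not complete for arbitrary identification problems. In a different direction, Li (2024) proved that it is undecidable whether two Bayesian network structures imply a given conditional independence.

Relative to this literature, we (i) give a necessary and sufficient criterion for up to three unrestricted datasets, (ii) decide it in polynomial time, and (iii) rule out every complete procedure for four or more.

## 3 Methods and Theory

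Let $G$ be a directed acyclic graph on a finite set $V$. A *model* gives each $v\in V$ a finite state space and a strictly positive kernel $K_v(x_v\mid x_{\mathrm{pa}(v)})$. The intervention $\mathrm{do}(x_Z)$ produces the distribution $\prod_{v\notin Z}K_v$.

Dataset $j\in\{1,\dots,m\}$ intervenes on a set $Z_j$ and records a disjoint set $W_j$. It supplies $P_j=P(x_{W_j}\mid \mathrm{do}(x_{Z_j}))$ for all values of the arguments, and it is *observational* if $Z_j=\emptyset$. Its *hidden* variables are $H_j=V\setminus(W_j\cup Z_j)$.

The target is $Q=P(x_Y\mid\mathrm{do}(x_X))$ for disjoint sets $X$ and $Y$. It is *identifiable* if any two models with the same state spaces and the same $P_1,\dots,P_m$ have the same $Q$. Let $D$ be the set of ancestors of $Y$ in the graph $G-X$, where every vertex counts as its own ancestor. Then

$$Q=\sum_{x_{D\setminus Y}}\ \prod_{v\in D}K_v. \tag{1}$$

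### 3.1 Scope of the Model

A latent confounder is a vertex that is hidden in every dataset, so the usual graphs with bidirected edges are included. As is standard in nonparametric identification, the sizes of the state spaces are not part of the input. Our results are unchanged if positivity is required only of $P_1,\dots,P_m$: the identification proofs use nothing more, and the counterexamples have positive kernels.

### 3.2 What One Dataset Reveals

Call an edge *$j$-hidden* if its tail is in $H_j$. The *$j$-blocks* of a set $C\subseteq V$ are the connected components of $G[C]$ when only $j$-hidden edges are kept and their directions are ignored. Define

$$\Phi_j[C]=\sum_{x_{C\cap H_j}}\ \prod_{v\in C}K_v .$$

A $j$-block $A$ of $D$ is **usable** if it satisfies three conditions:

- **(a)** $A\cap Z_j=\emptyset$.
- **(b)** No vertex of $A$ lies in $Y\cap H_j$ or has a parent in $X\cap H_j$.
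- **(c)** The following pruning ends at $C=A$. Start from $C=V\setminus Z_j$. Replace $C$ by the ancestors of $A$ in $G[C]$, then by the $j$-block of $C$ that contains $A$, and repeat until nothing changes.

We regard each usable block as labeled by its dataset. The first lemma is the argument of Tian and Pearl (2002) in this notation.

**Lemma 1.** *If $A$ is a usable $j$-block, then $P_j$ determines $\Phi_j[A]$.*

**Combining Blocks.** A *pattern* is a vector $c$ with entries in $\{0,1\}$. A *flip* of a set $A$ replaces $c$ by $c+\mathbf 1_A$ or $c-\mathbf 1_A$, provided that the result is again a pattern.

**Lemma 2.** *If flips of usable blocks lead from $\mathbf 0$ to $\mathbf 1$ in $\{0,1\}^D$, then $Q$ is identifiable.*

Both lemmas are proved in Appendix A.2. In the second, a pattern records which of two models supplies each kernel.

**Constructing Counterexamples.** A *signed model* gives each $v\in D$ a finite state space and an arbitrary real function $F_v(x_v,x_{\mathrm{pa}(v)\cap D})$. Its factors $\Phi_j[A]$ are defined with $F$ in place of $K$, and its *total* is $\sum_{x_D}\prod_{v\in D}F_v$.

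**Proposition 1.** *Suppose two signed models on the same state spaces have equal factors on every usable block and different totals. Then $Q$ is not identifiable.*

The proof (Appendix A.3) embeds the signed models as small perturbations of a positive model, and adds coordinates that conceal every unusable block.

### 3.3 At Most Three Datasets

**Theorem 1 (Complete Criterion).** *Let $m\le3$. Then $Q$ is identifiable if and only if there are integers $n_A$, one for each usable block, such that*

$$\sum_A n_A\mathbf 1_A=\mathbf 1_D. \tag{2}$$

*This can be decided in polynomial time. Condition (2) is necessary for every $m$.*

The difficulty is that (2) only says how often each block should be flipped. It does not provide an order in which all the flips are legal. The proof (Appendix A.4) obtains such an order by rounding a straight line.

Once (2) holds, $Q$ can be evaluated in any model that fits the data. The same proof shows that an approximate fit suffices.

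**Corollary 1 (Stability).** *Let $m\le 3$ and let $(n_A)$ solve (2). Any two models on the same state spaces satisfy*

$$\|\log Q^1-\log Q^0\|_\infty\le\sum_A|n_A|\,\big\|\log\Phi^1_{j(A)}[A]-\log\Phi^0_{j(A)}[A]\big\|_\infty,$$

*where $j(A)$ is the dataset of $A$.*

### 3.4 Four Datasets

**Theorem 2 (Undecidability).** *For every fixed $m\ge4$, identifiability is undecidable. This remains true when all datasets are observational, every vertex is recorded in some dataset, and the target is the ATE of one binary treatment on one binary outcome.*

The proof (Appendix A.5) builds a graph around a ring of six counters. Two models that agree on the data also satisfy the same local identities on every longer ring formed from copies of this one. A long ring has room to run a Turing machine. If the machine accepts, a trace identity carries the resulting equality back to the original graph. If it rejects, a finite automaton for its configurations supplies a counterexample.

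**Corollary 2.** *For four datasets, no sound proof system with mechanically checkable proofs certifies every identifiable effect. Moreover, no computable function of the instance bounds the state spaces needed to witness non-identifiability.*

Table 1 summarizes the results.

| Number of datasets | Earlier results for arbitrary recorded sets | This paper |
|---|---|---|
| 1 | complete, polynomial time | recovered by Theorem 1 |
| 2 or 3 | sufficient conditions | complete, polynomial time |
| 4 or more | sufficient conditions | undecidable |

*Table 1: Deciding identifiability from partially overlapping datasets.*

## 4 Examples

**A Negative Coefficient.** Take the chain $T\to A\to B\to Y$, with observational datasets on $\{T,B\}$, $\{A,B\}$ and $\{A,Y\}$. For the effect of $T$ on $Y$, the usable blocks are $\{A,B\}$, $\{B\}$ and $\{B,Y\}$. The coefficients $(1,-1,1)$ solve (2), so the effect is identifiable.

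Do-calculus cannot derive this effect. Its formulas are built from sums, products and quotients of input probabilities, so they are smooth at positive inputs. Let $T$ be a fair bit, and let the edges be binary symmetric channels with correlations $\rho_1,\rho_2,\rho_3$. A formula would give a smooth function $g$ with $g(\rho_1\rho_2,\rho_2,\rho_2\rho_3)=\rho_1\rho_2\rho_3$. Differentiating in $\rho_2$ at zero would make $\rho_1\rho_3$ an affine function of $(\rho_1,\rho_3)$, which is false.

**A Rational Solution Is Not Enough.** Let $Y_1,Y_2,Y_3$ have pairwise common causes $U_{12},U_{13},U_{23}$, and let the target be $P(Y_1,Y_2,Y_3)$. For each pair $\{i,k\}$, one dataset records $Y_i$, $Y_k$ and the two causes other than $U_{ik}$. The usable blocks are the sets $\{U_{ik},Y_i,Y_k\}$ and $\{U_{ik}\}$. The only solution of (2) has every coefficient equal to $1/2$, so the target is not identifiable.

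## 5 Conclusion

Identification from partially overlapping datasets has a sharp threshold. It reduces to integer linear algebra for three datasets and is undecidable for four. Two directions remain open. One is to find efficient estimators for the effects certified by Theorem 1, whose identifying maps need not be smooth. The other is to determine which patterns of overlap keep criterion (2) sufficient when there are many datasets.

## Appendix A: Proofs

### A.1 Classical Results Used Below

**Fact 1** (Schrijver, 1986, Corollary 4.1a; Kannan and Bachem, 1979). If an integer vector $b$ is not an integer combination of integer vectors $a_1,\dots,a_k$, then some rational vector $\theta$ has $\theta\cdot a_i\in\mathbb Z$ for all $i$ and $\theta\cdot b\notin\mathbb Z$. Whether such a combination exists can be decided in polynomial time.

**Fact 2** (recursive inseparability; see Rogers, 1967). No always-halting algorithm answers "yes" on every Turing machine that accepts the blank tape and "no" on every machine that halts and rejects it.

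**Fact 3** (see Hopcroft and Ullman, 1979). A regular language $L$ has finitely many quotients $u^{-1}L=\{u':uu'\in L\}$. Images and preimages of regular languages under homomorphisms are regular.

**Fact 4.** If square matrices satisfy $\operatorname{tr}\Theta_0^k=\operatorname{tr}\Theta_1^k$ for all $k\ge k_0\ge1$, then $\operatorname{tr}\Theta_0=\operatorname{tr}\Theta_1$.

To see Fact 4, interpolate a polynomial $p(t)$, divisible by $t^{k_0}$, with $p(\lambda)=\lambda$ at every eigenvalue of both matrices. Then $\operatorname{tr}\Theta_b=\operatorname{tr}p(\Theta_b)$, which does not depend on $b$.

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Call $C\subseteq V\setminus Z_j$ *closed* if it contains every parent of its members that lies in $H_j$. The set $V\setminus Z_j$ is closed, and its factor is $P_j>0$. We show that both pruning operations take a closed set with a known positive factor to another such set.

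Suppose $C'$ is ancestral in $G[C]$. Then $C'$ is closed, and summing $\Phi_j[C]$ over the recorded variables of $C\setminus C'$ gives $\Phi_j[C']$.

Next, every $j$-block $B$ of $C$ is closed. Order $C$ topologically as $v_1,v_2,\dots$ and put $C_i=\{v_1,\dots,v_i\}$. These sets are ancestral, so each $\Phi_j[C_i]$ is known. A hidden variable occurs only in the kernels of its own block, so $\Phi_j[C_i]=\prod_B\Phi_j[B\cap C_i]$. Telescoping gives

$$\Phi_j[B]=\prod_{i:\,v_i\in B}\frac{\Phi_j[C_i]}{\Phi_j[C_{i-1}]}.\qquad\square$$

*Proof of Lemma 2.* Let the models $K^0,K^1$ agree on the data, and let $Q(c)$ be (1) evaluated with the kernels $K_v^{c_v}$. Let $A$ be a usable $j$-block. By (b), the variables in $A\cap H_j$ are summed out in (1). They occur only in kernels of $A$, because their children in $D$ belong to $A$. So if $c$ equals $b$ throughout $A$, then

$$Q(c)=\sum_{x_{D\setminus(Y\cup(A\cap H_j))}}\Phi_j^b[A]\prod_{v\in D\setminus A}K_v^{c_v}. \tag{3}$$

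By Lemma 1, flipping $A$ leaves $Q(c)$ unchanged. Hence $Q(\mathbf 0)=Q(\mathbf 1)$. $\square$

### A.3 Proof of Proposition 1

We build the two models as products of simpler objects.

**Step 1: Layers.** A *layer* is a model $K$ on $G$ together with real functions $f_v(x_v,x_{\mathrm{pa}(v)})$ for $v\in D$. For $I\subseteq D$, let $Q[I]$ be (1) with $f_v$ replacing $K_v$ for $v\in I$. For $I\subseteq D\setminus Z_j$, define $P_j[I]$ in the same way from $P_j=\sum_{x_{H_j}}\prod_{v\notin Z_j}K_v$.

The product of several layers has product state spaces, product kernels and product functions $f_v$. Its $Q[I]$ and $P_j[I]$ are the products of those of the layers, each evaluated on its own coordinates.

If $\sum_{x_v}f_v=0$ for all $v\in D$, then replacing $K_v$ by $K_v+\varepsilon f_v$ on $D$ gives a model for all small $\varepsilon$. Its data and target are

$$\sum_{I\subseteq D\setminus Z_j}\varepsilon^{|I|}P_j[I]\qquad\text{and}\qquad\sum_{I\subseteq D}\varepsilon^{|I|}Q[I]. \tag{4}$$

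**Step 2: The payload layer.** Let $F^0,F^1$ be the two signed models. For $b\in\{0,1\}$, take uniform kernels, one-point state spaces outside $D$, and $f=F^b$. If $I$ is a union of usable $j$-blocks, then $P_j[I]$ is a constant times the product of their factors, so it does not depend on $b$. The function $Q[D]$ does depend on $b$, since its sum over $x_Y$ is the total.

**Step 3: The sign layer.** Every edge with head in $D$ carries a sign in $\{\pm1\}$, stored as a coordinate of its tail. Every vertex of $Y$ stores one extra sign. The kernels are uniform. Let $f_v$ be the product of the signs on the edges at $v$, times the extra sign if $v\in Y$.

Each $v\in D$ stores at least one sign, so $\sum_{x_v}f_v=0$. Each sign on an edge of $G[D]$ occurs twice in $\prod_{v\in D} f_v$, so $Q[D]\ne0$.

The quantity $P_j[I]$ vanishes if a sign stored in $H_j$ occurs exactly once in $\prod_{v\in I}f_v$. Since also $I\cap Z_j=\emptyset$, it vanishes unless $I$ is a union of $j$-blocks of $D$ that satisfy (a) and (b).

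**Step 4: Mask layers.** Let the $j$-block $A$ satisfy (a) and (b) but not (c). We construct a layer with $Q[D]\not\equiv0$ and with $P_j[I]=0$ whenever $I\supseteq A$. It is a positive variant of the parity construction of Shpitser and Pearl (2006).

Let the pruning end at $C\supsetneq A$. Put $B=C\setminus A$, with $j$-blocks $B_1,\dots,B_p$. Since $C$ is a single $j$-block, some $j$-hidden edge $e_i$ joins $A$ and $B_i$. By (b), every hidden parent of $A$ lies in $A$, so $e_i$ points from $A$ to $B_i$. Its head is outside $D$, since otherwise the head would belong to $A$.

Mark $e_1,\dots,e_p$ and all edges of $G[C]$ with tail in $B$. Each marked edge $e$ carries a sign $\sigma_e$, stored at its tail. For $v\in B$, let $K_v$ be the uniform kernel times

$$1+\tfrac12\prod_{e\text{ marked},\ e\ni v}\sigma_e.$$

This is a kernel because $v$ has a child in $C$ and therefore stores a sign. All other kernels are uniform. Put $f_v=K_v$ outside $A$. With $\tau_1=-1$ and $\tau_2=\dots=\tau_p=1$, put for $v\in A$

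$$f_v=K_v\prod_{e:\,B\to v}\mathbb 1[\sigma_e=1]\prod_{i:\ e_i\text{ leaves }v}\big(1+\tau_i2^{|B_i|}\sigma_{e_i}\big).$$

Consider $P_j[I]$ for $I\supseteq A$. The marked $j$-hidden edges with tail in $B_i$ stay inside $B_i$ and connect it. Summing over their signs turns $\prod_{v\in B_i}K_v$ into a constant times $1+2^{-|B_i|}\sigma_{e_i}\pi_i$. Here $\pi_i$ is the product, over $v\in B_i$, of the signs on the marked edges at $v$ that are not $j$-hidden.

Summing next over the $\sigma_{e_i}$ shows that $P_j[I]$ is proportional to

$$\prod_{e:\,B\to A}\mathbb 1[\sigma_e=1]\ \prod_{i=1}^p(1+\tau_i\pi_i).$$

We have $\prod_i\pi_i=\prod_{e:B\to A}\sigma_e$. The first product requires this to equal $1$, and the second requires it to equal $-1$. Thus $P_j[I]=0$.

In $Q[D]$, the sign $\sigma_{e_i}$ occurs only at the tail of $e_i$, and that tail is not in $Y$ by (b). Averaging over $\sigma_{e_i}$ replaces its factor by $1$. All remaining terms are nonnegative, and the term with all signs equal to $1$ is positive. So $Q[D]\not\equiv0$.

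**Step 5: The two models.** Multiply payload layer $b$, the sign layer and all mask layers. The sign layer ensures $\sum_{x_v}f_v=0$. By Steps 3 and 4, only unions of usable blocks contribute to the data in (4). By Step 2, the data therefore do not depend on $b$.

At some argument, the two targets are polynomials in $\varepsilon$ with different coefficients of $\varepsilon^{|D|}$. They differ for all sufficiently small $\varepsilon>0$. $\square$

### A.4 Proofs of Theorem 1 and Corollary 1

**Step 1: Sufficiency.** Let $(n_A)$ solve (2). Choose $\epsilon_1,\epsilon_2,\epsilon_3\in(-0.1,0.1)$ with sum zero, such that $1,\epsilon_1,\epsilon_2$ are linearly independent over $\mathbb Q$. For a usable $j$-block $A$ and $t\in[0,1]$, define

$$\xi_A(t)=\tfrac23+\epsilon_j+t\big(n_A-\tfrac13\big),\qquad c(t)=\sum_A\lfloor\xi_A(t)\rfloor\mathbf 1_A .$$

Then $\lfloor\xi_A(0)\rfloor=0$ and $\lfloor\xi_A(1)\rfloor=n_A$, so $c(0)=\mathbf 0$ and $c(1)=\mathbf 1$.

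If $\xi_A(t)$ is an integer, then $t=\alpha+\alpha'\epsilon_j$ with $\alpha,\alpha'$ rational and $\alpha'\neq0$. The numbers $1,\epsilon_j,\epsilon_{j'}$ are independent over $\mathbb Q$ whenever $j\ne j'$. Hence blocks of different datasets never take integer values at the same time.

We claim that $c(t)$ is always a pattern. By (2), each $v\in D$ lies in $d\in\{1,2,3\}$ usable blocks, which come from distinct datasets. Also by (2),

$$\sum_{A\ni v}\xi_A(t)=\frac{2d}3+t\Big(1-\frac d3\Big)+\sum_{A\ni v}\epsilon_{j(A)}.$$

- If $d=1$, this lies in $(0,2)$, so its floor is $0$ or $1$.
- If $d=2$, it lies in $(1,2)$. The two fractional parts sum to a number in $[0,2)$, so $c_v(t)\in\{0,1\}$.
- If $d=3$, it equals $2$ exactly. The three fractional parts sum to an integer below $3$, and they are not all zero. Their sum is $1$ or $2$, so $c_v(t)\in\{0,1\}$.

The pattern $c(t)$ changes at finitely many times. At each of them, the blocks whose floors change belong to one dataset, so they are disjoint. Each such block changes $c$ by $\pm\mathbf 1_A$. Since $c$ is a pattern before and after, these changes are legal flips. Lemma 2 now gives identifiability.

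Each $\xi_A$ is monotone, so $A$ is flipped exactly $|n_A|$ times. For any two models, (3) shows that one flip changes $\log Q(c)$ by at most $\|\log\Phi_j^1[A]-\log\Phi_j^0[A]\|_\infty$. This proves Corollary 1.

**Step 2: Necessity, for any $m$.** Suppose (2) has no integer solution. Write $\theta(C)=\sum_{v\in C}\theta_v$. Fact 1 gives $\theta$ with $\theta(A)\in\mathbb Z$ for all usable $A$ and $\theta(D)\notin\mathbb Z$. Some connected component $D'$ of $G[D]$ has $\theta(D')\notin\mathbb Z$. Every block lies within one component, so we may set $\theta=0$ outside $D'$.

Let each edge $e$ of $G[D]$ carry a cube root of unity $\omega_e$, stored at its tail. For $b\in\{0,1\}$, define a signed model by

$$F_v^b=g_v^b+\overline{g_v^b},\qquad g_v^b=e^{2\pi\mathrm i\,b\theta_v}\prod_{e\text{ leaves }v}\omega_e\prod_{e\text{ enters }v}\overline{\omega_e}.$$

Expand a product of the $F_v^b$ that includes both ends of an edge $e$. Summing over $\omega_e$ removes every term that conjugates exactly one end. A usable block $A$ is connected by summed edges, so $\Phi_j^b[A]$ is a constant times $\operatorname{Re}\prod_{v\in A}g_v^b$. This does not depend on $b$, because $\theta(A)\in\mathbb Z$.

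In the same way, the total is a positive constant times $\cos(2\pi b\,\theta(D'))$, which does depend on $b$. By Proposition 1, $Q$ is not identifiable.

**Step 3: Running time.** There are at most $m|V|$ blocks, and each pruning takes $O(|V|)$ graph searches. Fact 1 then decides (2) in polynomial time. $\square$

### A.5 Proofs of Theorem 2 and Corollary 2

It suffices to treat $m=4$, since datasets can be repeated. From a Turing machine we compute an instance whose target is identifiable if the machine accepts, and whose ATE is not identifiable if it rejects. The theorem then follows from Fact 2. Separating derivable identities from finitely refutable ones in this way goes back to Gurevich (1966), and Step 1 is the classical simulation of Post (1947).

**Step 1: From a machine to rewriting rules.** Take a deterministic machine with blank symbol $\flat$. It starts in state $p_0$ on a left marker $\vdash$, never moves left from $\vdash$, and writes $\vdash$ exactly when it reads it.

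Let $\Sigma$ consist of the tape symbols, a right marker $\dashv$, head symbols $(p,a)$ with $p$ a state and $a$ a tape symbol or $\dashv$, and a void symbol. We code $\Sigma$ by even nonnegative integers, with the void symbol coded by $0$. The reversible rules are:

- $0\,0\leftrightarrow(p_0,\vdash)\dashv$;
- $(p,a)\,e\leftrightarrow a'\,(p',e)$ for each right-moving instruction $(p,a)\mapsto(p',a')$, where $e$ is a tape symbol or $\dashv$;
- $e\,(p,a)\leftrightarrow(p',e)\,a'$ for each left-moving instruction, where $e$ is a tape symbol;
- $(p,\dashv)\,0\leftrightarrow(p,\flat)\dashv$ for each non-halting state $p$.

If the machine accepts, the rules turn every long enough string of zeros into a word with an accepting head symbol.

Suppose it rejects. A *configuration* is a word $\vdash u\dashv$, with $u$ a string of non-marker tape symbols, in which exactly one letter carries the head. Read from left to right, the last three rules give each configuration at most one successor, which is never shorter. Let $\mathcal C$ be the set of configurations that lead to the final configuration of the rejecting run. This set is finite, contains the initial configuration, has no accepting symbol, and is closed under successors and predecessors.

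Put $L_0=(\mathcal C\cup\{0,1\})^*$, where $1$ is an extra letter that occurs in no rule. In a word of $L_0$, an occurrence of a side of a rule is either $00$, or part of one configuration, or the end of one configuration followed by $0$. Applying the rule creates or deletes the initial configuration, or passes to a successor or predecessor. So $L_0$ is regular, is closed under the rules and under $0\leftrightarrow1$, and has no accepting symbol.

**Step 2: From rewriting rules to counters.** A *counter system* consists of an integer $N$ and sets $\mathcal G_i\subseteq\{0,\dots,N\}^5$ that depend only on the parity of $i$. Their elements have middle entry below $N$. A *step* at position $i$ of a word $w$ raises $w_i$ by one when the window $(w_{i-2},\dots,w_{i+2})$ is in $\mathcal G_i$, or undoes such a raise.

Words are either cyclic of even length, or finite and indexed from $1$. In a finite word the window must lie inside the word. We require

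$$0\in\mathcal G_i,\qquad\mathcal G_i=z^*-\mathcal G_i,\qquad\text{where }z^*=(N,N,N-1,N,N). \tag{5}$$

The second condition says that the reflection $w\mapsto N-w$ maps steps to steps.

**Lemma 3.** *From the machine one can compute a counter system with the following properties.*

1. *If the machine accepts, steps connect the cyclic words $0^n$ and $N^n$ for all large even $n$.*
2. *If it rejects, there is a nonempty regular language $L$ that is closed under steps, never uses the letter $N$, and satisfies $(00)^{-1}L=L$.*

*Proof.* Number the rules $1,\dots,\rho$. We define a graph $\Gamma$ with unit edges in $\mathbb N^3$.

For all $a,e\in\Sigma$, include the *column* of points $(a,h,e)$, $0\le h\le\rho$, with its vertical edges. If rule number $h$ is $ae\leftrightarrow a'e'$, include at height $h$ the axis-parallel walk

$$(a,e)\to(a+1,e)\to(a+1,e'+1)\to(a',e'+1)\to(a',e').$$

Its interior points have an odd horizontal coordinate, so they lie on no column. Different rules use different heights. Hence two columns are connected exactly when rules connect their pairs.

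Choose an even $N$ such that $N/2$ exceeds every coordinate used so far. Extend up to height $N/2$ each column whose first letter is an accepting head symbol.

Call even positions *controls*. The steps are the following:

- (i) Move a triple $(w_{i-1},w_i,w_{i+1})$ centered at a control along an edge of $\Gamma$. If the control itself changes, require $w_{i-2}=w_{i+2}=0$.
- (ii) Switch an odd position between $0$ and $1$ when the rest of its window is zero.
- (iii) The reflections of (i) and (ii).
- (iv) Change an entry by one, within $[0,N]$, when another entry of its window equals $N/2$.

Each condition depends only on the window of the changed entry, and (5) holds.

Suppose the machine accepts. With all controls at zero, a rule is applied to two consecutive odd positions by climbing a column, following a walk and descending. So from $0^n$ we can produce an accepting symbol, and then raise the next control to $N/2$. Steps of type (iv) bring every entry to $N/2$, one position after another. The reflection of this path connects the same word to $N^n$.

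Suppose the machine rejects. Form the words of $L$ as follows. Cut a word of $L_0$ into single letters and pairs from $\Sigma^2$. Replace a single letter $a$ by $a\,0$. Replace a pair $ae$ by $a'\,h\,e'\,0$, where $(a',h,e')$ is any point in the component of $(a,0,e)$ in $\Gamma$.

The language $L$ is regular by Fact 3. Since $L_0$ is closed under the rules, these components contain no extended column. All entries are therefore below $N/2$, and steps of types (iii) and (iv) never apply.

Closure of $L_0$ also lets us assume that every pair has $h\ge1$, because a pair with $h=0$ can be rewritten and cut into two single letters. In this form, closure of $L$ has three cases:

- A step of type (i) from a nonzero control moves a pair within its component.
- A step of type (i) from a zero control has zero neighboring controls, so it joins two single letters into a pair.
- A step of type (ii) switches a single letter between $0$ and $1$.

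The same form, together with $0^{-1}L_0=L_0$, gives $(00)^{-1}L=L$. $\square$

**Step 3: From counters to flips in four colors.** We first express $\mathcal G_i=\{d^1,\dots,d^g\}$ by linear equations. Give position $i$ its own bits $\beta_u\in\{0,1\}$ for $u\in\{0,1\}^g$. Write $\gamma_l=\beta_{e_l}-\beta_0$, where $e_l$ is the $l$-th unit vector. Consider the integer linear forms

$$\beta_u-\beta_0-\sum_lu_l\gamma_l\quad(u\in\{0,1\}^g),\qquad w_{i+s}-\beta_0z^*_s-\sum_l\gamma_ld^l_s\quad(-2\le s\le2). \tag{6}$$

The first group vanishes exactly when $u\mapsto\beta_u$ is affine. A Boolean affine function on the cube is $0$, $1$, $u_l$ or $1-u_l$. In these cases the second group vanishes at the windows $0$, $z^*$, $d^l$ and $z^*-d^l$, respectively. By (5), *an integer window lies in $\mathcal G_i$ if and only if some choice of bits makes all forms in (6) vanish.*

For $n$ divisible by $6$, we now define a system $\mathcal S_n$ of *sites* and *moves*. A move is a set of sites and has a color in $\{1,2,3,4\}$. The following objects have index $i\in\mathbb Z_n$, and all choices depend only on $i\bmod6$.

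- There is a *main move* $M_i$, whose color in $\{1,2,3\}$ is congruent to $i$ modulo $3$.
- Each bit $\beta_u$ has a *selector move* of color $4$. It contains one *private* site, which lies in no other move.
- An *observer* site $o_i$ lies in $M_{i-2}$, $M_{i-1}$ and $M_i$, and in a singleton move of color $4$.
- Each form $\ell$ in (6) has a path of sites $v_1,\dots,v_\Lambda$, all of which lie in $M_i$. Each pair $\{v_k,v_{k+1}\}$ is a *link move*.

The paths are attached to the other moves as follows.

- The length $\Lambda$ is odd if $\ell$ involves $w_i$, and even otherwise.
- If $\ell$ involves $w_{i+s}$ with $s\neq0$, then $v_1$ also lies in $M_{i+s}$.
- If $\beta_u$ has coefficient $a$ in $\ell$, its selector contains $|a|$ sites of the path. They have odd indices if $a>0$ and even indices if $a<0$.

We call the sites in the last two items *ports* and choose them distinct. We take $\lfloor\Lambda/2\rfloor$ at least the number of ports plus the maximum of $|\ell|$ over Boolean bits and counters in $[0,N]$.

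Color the links of a path alternately with the two colors in $\{1,2,3\}$ other than that of $M_i$. If $v_1\in M_{i+s}$ with $s\ne0$, start with the color that $M_{i+s}$ does not have. Main moves intersect only when their indices differ by at most two. Therefore *moves of the same color are disjoint*.

Give each move $A$ a multiplicity $n_A$, writing $w_i$ for that of $M_i$ and $\beta_u$ for that of a selector. Links cancel in the alternating sum along a path, so

$$\sum_k(-1)^{k-1}\sum_{A\ni v_k}n_A=\ell(w,\beta). \tag{7}$$

**Lemma 4.** *If steps connect the cyclic words $0^n$ and $N^n$, then flips of moves connect the patterns $\mathbf 0$ and $\mathbf 1$ on the sites of $\mathcal S_n$.*

*Proof.* Say that a pattern $c$ *represents* $(w,\beta)$ if each private site has the value of its bit, and each path satisfies $\sum_k(-1)^{k-1}c(v_k)=\ell(w,\beta)$. Then $\mathbf 0$ represents $(0^n,\mathbf 0)$ and $\mathbf 1$ represents $(N^n,\mathbf 1)$.

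Complement the values at the even indices of a path. A link flip then exchanges an adjacent zero and one, and the number of ones is $\ell+\lfloor\Lambda/2\rfloor$. Observers can be flipped freely. Hence all patterns representing the same $(w,\beta)$ are connected. By the choice of $\Lambda$, they take every combination of values on the ports.

It follows that any bit can be switched. We give all ports of its selector the value of the private site and flip the selector. By (7), the result represents the new bits.

Now let the window at $i$ lie in $\mathcal G_i$. Set the bits of position $i$ so that all its forms vanish. Its paths can then be made identically zero. Set the remaining ports and observers in $M_i$ to zero, and flip $M_i$. By (7), the result represents the word with $w_i$ raised by one. Flips are reversible, so every step can be simulated. $\square$

**Step 4: The causal instance.** We build the graph from $\mathcal S_6$. Its vertices are a treatment $T$, a mediator $S$, an outcome $Y$, a variable $R_v$ for each site $v$, and the following *roots*:

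- For each move $A$, a root $U_A$ has children $R_v$, $v\in A$. It is *owned* by $A$ and has the index of $A$.
- For each $i$, a root $U'_i$ of index $i$ has children $R_{o_i}$ and $R_{o_{i+1}}$. It is owned by $M_{i-1}$ and $M_i$.

The sites of a root's children thus lie in each of its owners. The remaining edges are $T\to S$, the edges $R_v\to Y$ for all $v$, and the edges $S\to R_v$ for those $v$ that lie in no move of color $4$.

All four datasets are observational, and they record the following variables.

- Dataset $j$ records every root with no owner of color $j$.
- For $j\le3$, it also records $T$, $S$, and each $R_v$ whose site lies in a move of color $j$.
- Dataset $4$ also records $Y$ and every $R_v$.

Every vertex is recorded somewhere. The target is $P(Y\mid\mathrm{do}(T))$, so $D=V\setminus\{T\}$.

For a move $A$, let $\widehat A$ consist of the variables $R_v$, $v\in A$, and the roots that $A$ owns. The $j$-blocks of $D$ are of three kinds:

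1. the sets $\widehat A$ for moves $A$ of color $j$;
2. the singletons of recorded roots, together with $\{S\}$ if $j\le3$ and $\{Y\}$ if $j=4$;
3. one further block, which contains $Y$ if $j\le3$ and contains $S$ if $j=4$.

The third kind violates (b). The first two kinds satisfy (a) and (b). They are also $j$-blocks of $V$, so they satisfy (c) and are usable.

**Step 5: Acceptance implies identifiability.** Let two models, indexed by $b\in\{0,1\}$, agree on the data. They have the same root laws, the same $P(s\mid t)$ and the same $P(y\mid r)$, where $r=(r_v)_v$. Since

$$P(y\mid\mathrm{do}(t))=\sum_{s,r}P(s\mid t)\,P(r\mid s)\,P(y\mid r),$$

it suffices to show that $P^0(r\mid s)=P^1(r\mid s)$. Fix $r$ and $s$. Let $\phi_v^b$ be the kernel of $R_v$ at these values, viewed as a function of its parent roots.

Equip $\mathcal S_{6k}$ with roots in the same way as $\mathcal S_6$. Make these roots independent, and copy the root laws and the functions $\phi_v^b$ with period six. For a pattern $c$ on its sites, put

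$$\Psi_k(c)=\mathbb E\prod_v\phi_v^{c_v}.$$

In particular, $\Psi_1(b\mathbf 1)=P^b(r\mid s)$.

Consider a move $A$ of index $i$ and color $j$, on which $c$ equals $b$. The roots that $A$ owns occur only in the factors of $A$. All parent roots of its sites have indices in $i-2,\dots,i+2$, so they stay distinct modulo $6$. Integrating out the owned roots therefore produces a copy of $\Phi_j^b[\widehat A]$. By Lemma 1, this does not depend on $b$. Thus flips preserve $\Psi_k$, and Lemmas 3 and 4 give $\Psi_k(\mathbf 0)=\Psi_k(\mathbf 1)$ for all large $k$.

Let $\zeta_i$ be the tuple of roots of index $i$. In $\Psi_k(b\mathbf 1)$, the law of $\zeta_i$ and the sites of index $i$ contribute a function of $\zeta_{i-2},\dots,\zeta_{i+2}$. Write this function as a matrix with rows $(\zeta_{i-2},\dots,\zeta_{i+1})$ and columns $(\zeta_{i-1},\dots,\zeta_{i+2})$, with entry zero where the shared coordinates disagree.

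Let $\Theta_b$ be the product of six consecutive such matrices. Then $\Psi_k(b\mathbf 1)=\operatorname{tr}\Theta_b^k$ for every $k\ge1$. Fact 4 gives $\Psi_1(\mathbf 0)=\Psi_1(\mathbf 1)$, as required.

**Step 6: Rejection implies non-identifiability.** Take $L$ from Lemma 3. Choose an integer $\mu\ge2$ that exceeds $|\ell|$ for every form in (6), all Boolean bits, and all counters in $[-1,N]$. We define two signed models on the following state spaces.

- The root $U_A$ holds a multiplicity $n_A$. It ranges over $\{0,\dots,N\}$ for main moves, $\{0,1\}$ for selectors, $\mathbb Z_\mu$ for links, and $\{0\}$ for observer singletons.
- The root $U'_i$ holds a nonempty quotient $q_i$ of $L$.
- Every other vertex has one state.

Put $F^b=1$ at the roots, at $S$ and at $Y$. At a site $v$ that is not an observer, put

$$F_{R_v}^b=\mathbb 1\Big[\sum_{A\ni v}n_A\equiv b\pmod\mu\Big].$$

At $o_i$, both models use the indicator of the following event. There is a word $u$, of length congruent to $i-1$ modulo $2$ and ending in $w_{i-2}w_{i-1}$, such that $q_{i-1}=u^{-1}L$ and $q_i=(uw_i)^{-1}L$.

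We check that the factors of all usable blocks agree. This is immediate for singleton blocks and for the blocks of observer singletons. For a link or a selector, the shift $n_A\mapsto n_A+1$ matches the nonzero terms for $b=0$ with those for $b=1$. In the case of a selector, the private site forces $n_A=b$, so the shift stays in range.

For $M_i$, the summed variables are $w_i$, $q_i$ and $q_{i+1}$. Fix all other variables. For an integer $k$, let $I(k)$ indicate that every non-observer site of $M_i$ has $\sum_{A\ni v}n_A\equiv0$ when $w_i=k$. Let $J(k)$ be the product of the three observer indicators in $M_i$ at $w_i=k$, summed over $q_i$ and $q_{i+1}$. The factor of $\widehat M_i$ in model $b$ is

$$\sum_{k=0}^NI(k-b)\,J(k).$$

Suppose $I(k)=1$ with $-1\le k\le N$. By (7), all forms of position $i$ vanish modulo $\mu$, and hence as integers. So the window with middle entry $k$ lies in $\mathcal G_i$. In particular, $0\le k<N$.

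Next, $J(k)$ is the indicator that some word $u$ as above has $q_{i-1}=u^{-1}L$ and $q_{i+2}=(u\,k\,w_{i+1}w_{i+2})^{-1}L$. Since $L$ is closed under steps, this last quotient is unchanged when $k$ becomes $k+1$. Therefore $J(k)=J(k+1)$ whenever $I(k)=1$, and the two factors agree.

It remains to compare the totals, whose terms are all nonnegative.

- For $b=0$, take all multiplicities zero, with $q_i=L$ for even $i$ and $q_i=0^{-1}L$ for odd $i$. This term equals $1$ because $(00)^{-1}L=L$. So the total is positive.
- For $b=1$, a nonzero term must have all bits equal to $1$, and $I(w_i-1)=1$. Then (6) forces $w_i=N$. No word of $L$ contains $N$, so the indicator at $o_i$ vanishes. The total is zero.

Proposition 1 now applies. Its construction needs no mask layer here, and $T$ and $Y$ each store a single sign, so both are binary. The coefficient of $\varepsilon^{|D|}$ in $P(y\mid\mathrm{do}(t))$ is a positive constant times $ty$ times the total. The two models therefore have different ATEs for small $\varepsilon$. This proves Theorem 2. $\square$

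*Proof of Corollary 2.* For fixed state spaces, the existence of two models witnessing non-identifiability is a first-order statement over the reals, which is decidable (Tarski, 1951). A computable bound on the state spaces would therefore decide identifiability. So would a sound and complete proof system, by searching for proofs and witnesses in parallel. Both contradict Theorem 2. $\square$
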